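# Removing Data from Cross-Validated Models: Sharp Noise Rates and Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data removal from models whose regularization parameter was chosen by leave-one-out cross-validation. Newton-type unlearning algorithms keep this parameter fixed, update the model, and add Gaussian noise. Suriyakumar and Wilson showed, with a dataset containing an extreme outlier, that the usual amount of noise can then be too small. We determine how much is needed. For $\ell_1$-penalized estimation of a Gaussian mean from $n$ i.i.d. points in dimension $n\le d\le\mathrm{poly}(n)$, the least noise level that certifies $m$ data-independent deletions is
$$\min\Big\{\frac{\sqrt{dm}}{n\delta^2},\ \frac{d^{1/6}}{\sqrt n},\ \frac1{n^{1/4}}\Big\}$$
up to logarithmic factors. The dependence on $1/\delta$ is polynomial. At $\delta=1/n$, one deletion costs as much as $n/4$ deletions and multiplies the excess risk by $\min\{d^{1/3},\sqrt n\}$. With a ridge penalty on the same data, the cost is negligible. In high dimension we also show that the parameters selected before and after $m$ deletions have limiting correlation $\sqrt{2/(m+2)}$, however large $n$ is. Finally, we find the worst-case noise level. It reduces the deletion capacity of these algorithms to zero once $d\ge n$.

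## 1 Introduction

Data protection laws let individuals withdraw their records, and honoring a withdrawal may require changing the models trained on them. Retraining is expensive, so approximate unlearning algorithms make a cheap correction and hide the remaining error with noise. For strongly convex empirical risk minimization, a Newton step or an infinitesimal jackknife step leaves an error of order $m^2/n^2$ after $m$ of $n$ points are deleted [14, 15].

These guarantees treat the regularization parameter $\lambda$ as given. In practice it is tuned on the training data, and a full retraining would tune it again. Suriyakumar and Wilson [15, Proposition 1] noticed that this breaks the guarantee. In their example, deleting an observation of size $n$ changes the cross-validated $\lambda$ and leaves an error of $1/n$. The example leaves open whether the failure occurs on ordinary data and whether slightly more noise would repair it. *How much noise does it take to hide a cross-validated hyperparameter?*

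We make three contributions.

- *The noise level on Gaussian data.* For the $\ell_1$ penalty we prove upper and lower bounds that match in $n,d,m$ and $\delta$ up to logarithms (Theorem 2). They follow from a tail law for the movement of the selected parameter (Theorem 1). The lower bound holds even if the model is refitted exactly.
- *The worst-case rate and deletion capacity.* For Lipschitz, strongly convex losses, the $1/n$ of [15] can be raised to $n^{-1/2}+m/n$ and no further (Theorem 3).
- *A separation between regularizers.* With the $\ell_1$ penalty, one deletion can change the selected parameter by a constant fraction of its whole sampling variability (Theorem 4). With the ridge penalty, keeping the parameter is harmless for every Gaussian mean and every dimension (Proposition 1). The two penalties have comparable guarantees at fixed $\lambda$, but differ polynomially after tuning.

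## 2 Related Work

Certified removal by Newton updates was developed by Guo et al. [7] and Sekhari et al. [14]. The latter obtain deletion capacity of order $n/d^{1/4}$. Suriyakumar and Wilson [15] treat online requests and non-smooth regularizers. Later work studies storage [2], minimax utility [13], and noise calibrated to the retained data [8]. To our knowledge, Proposition 1 of [15] has remained the only quantitative lower bound for unlearning after cross-validation. In differential privacy, leakage through tuning was demonstrated by Papernot and Steinke [12].

Wilson, Kasy and Mackey [17] show that cross-validation curves can be multimodal and that their near-minimizers give models within $O(n^{-1/2})$ of each other. The upper bound in Theorem 3 adapts their argument. Bayle, Janson and Mackey [1] prove that cross-validated comparisons between two prescribed lasso penalties are unstable in fixed dimension. Tibshirani and Rosset [16] study the discontinuities of the threshold that minimizes Stein's unbiased risk estimate [3]. These results do not give the size or probability of a change in the selected parameter under deletion.

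Our proofs use several established ideas. The scale $d^{-1/3}$ is that of cube-root asymptotics [9]. Controlling a perturbed optimizer through near-ties of a Brownian path is the "twin peaks" method used in last passage percolation [5]. The kernel in Appendix A is an empirical zero-bias density [6].

## 3 Methods and Results

**Learning.** For a dataset $S=(z_1,\dots,z_n)$, a loss $\ell$ and a regularizer $\pi$, let
$$\hat\theta_S(\lambda)=\arg\min_\theta\ \frac1n\sum_{i=1}^n\ell(z_i,\theta)+\lambda\pi(\theta),\qquad \mathrm{CV}_S(\lambda)=\frac1n\sum_{i=1}^n\ell\big(z_i,\hat\theta_{S\setminus z_i}(\lambda)\big).$$
The learner selects the smallest minimizer $\hat\lambda(S)$ of $\mathrm{CV}_S$ over $\Lambda\subseteq[0,\infty]$.

**Unlearning.** A set $U$ of $m$ points is deleted, leaving $R=S\setminus U$. We assume $1\le m\le n/4$ throughout. Running the whole pipeline again would give $\hat\theta_R(\hat\lambda(R))$.

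**Definition 1 (Frozen mechanism).** A frozen mechanism has data-independent parameters $\sigma>0$ and $a\in[1/2,2]$. It computes a point $\bar\theta=\bar\theta(S,U)$ with
$$\|\bar\theta-\hat\theta_R(a\hat\lambda(S))\|\le\sigma\tag{1}$$
and publishes $\tilde\theta\sim\mathcal N(\bar\theta,\sigma^2I)$. Its reference output is $\theta^{\rm ref}\sim\mathcal N(\hat\theta_R(\hat\lambda(R)),\sigma^2I)$.

This is the template of [14, 15], where $\sigma$ is set above the approximation error at fixed $\lambda$. It includes exact refitting. The factor $a$ allows a correction for the smaller sample size.

**Definition 2 ($(\epsilon,\delta)$-unlearning).** The mechanism unlearns *in the worst case* [14] if, for every $S$, $U$ and event $E$,
$$P(\tilde\theta\in E)\le e^\epsilon P(\theta^{\rm ref}\in E)+\delta,$$
and the same holds with the two outputs exchanged. For random $S$ and a fixed set of deleted indices, it unlearns *on average* if these inequalities hold for the pairs $(S,\tilde\theta)$ and $(S,\theta^{\rm ref})$. In that case we also allow (1) to fail with probability $\delta$.

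The average guarantee is the weaker one. Both are governed by
$$\mathrm{gap}=\|\hat\theta_R(a\hat\lambda(S))-\hat\theta_R(\hat\lambda(R))\|.$$

We fix $\epsilon\in(0,1)$, take $n$ sufficiently large, and write $\mathcal L=\log n$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\mathcal L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Constants $c,C$ may change from line to line.

### 3.1 Unlearning models with a cross-validated $\ell_1$ penalty

**Assumption 1 (Gaussian lasso).** The dimension $d=2N$ satisfies $n\le d\le n^\kappa$ for a constant $\kappa$. The points are i.i.d. $\mathcal N(\theta^*,I_d)$, where $\theta^*$ has $N$ ones and $N$ zeros. The loss is $\frac12\|z-\theta\|^2$, the regularizer is $\|\theta\|_1$, and $\Lambda=[0,\infty]$. The deleted indices are fixed in advance.

Here $\hat\theta_S(\lambda)$ soft-thresholds the sample mean at level $\lambda$. Define
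$$\hat t(S)=\sqrt{|S|-1}\;\hat\lambda(S),\qquad \rho=\sqrt{m/n},\qquad w=\min\{N^{-1/3},\,n^{1/4}N^{-1/2}\}.$$
Deletion moves each standardized coordinate mean by about $\rho$. The sampling fluctuation of $\hat t$ has scale $w$. Between these two scales, the effect of deletion is heavy-tailed.

**Theorem 1 (Movement of the selected parameter).** Under Assumption 1 there is a constant $C$ such that the following hold.

(a) W.o.p. $|\hat t(S)-\hat t(R)|\le w\mathcal L^C$. For $0<u\le1$,
$$P\big(|\hat t(S)-\hat t(R)|\ge u\big)\le\mathcal L^C\sqrt{\rho/u}.$$

(b) For every function $\tau$ of the retained data and every $0<u\le w\mathcal L^{-C}$,
$$P\big(|\hat t(S)-\tau(R)|\ge u\big)\ge\mathcal L^{-C}\min\{1,\sqrt{\rho/u}\}.$$

The proof is in Appendices A–C. Above the scale $n^{-1/2}$, the cross-validation curve is close to a parabola plus a Brownian motion. The deleted users perturb it locally by about $\sqrt{N\rho}$. A competing minimum at distance $u$ comes that close to the best value with probability about $\sqrt{\rho/u}$. When this happens, the deleted users decide which minimum wins.

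**Theorem 2 (Necessary and sufficient noise).** Under Assumption 1 there is a constant $C$ such that, for $n^{-\kappa}\le\delta\le\mathcal L^{-C}$, the infimum of $\sigma$ over frozen mechanisms that $(\epsilon,\delta)$-unlearn on average is
$$\sigma^*=\tilde\Theta\left(\min\Big\{\frac{\sqrt{dm}}{n\delta^2},\ \frac{d^{1/6}}{\sqrt n},\ \frac1{n^{1/4}}\Big\}\right).$$

The proof is in Appendix D.

#### 3.1.1 Deletion capacity

**Theorem 3 (Worst-case gap).** Suppose each $\ell(z,\cdot)$ is $\mu$-strongly convex and $L$-Lipschitz on a closed convex parameter set, $\pi$ is convex, and $0\in\Lambda$. With $a=1$, every $S$ and $U$ satisfy
$$\mathrm{gap}\le\frac L\mu\Big(\frac7{\sqrt n}+\frac{4m}n\Big).$$
Conversely, let $\ell=\frac12\|z-\theta\|^2$ on the unit ball, $\pi=\|\theta\|^2$ and $\Lambda=\{0,\infty\}$. Some dataset in $\{\pm e_1\}^n$ and some request have $\mathrm{gap}\ge n^{-1/2}+m/n$ for every $a$. Worst-case unlearning with $\delta\le1/2$ then requires $\sigma\ge\frac15(n^{-1/2}+m/n)$.

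The proof is in Appendix E. The deletion capacity of [14, 15] is the largest number of deletions that can be certified with expected excess risk at most $0.01$. For the squared loss, the noise alone contributes $d\sigma^2/2$. Frozen mechanisms therefore have capacity $O(n/\sqrt d)$ after cross-validation, and capacity zero when $d\ge n$. At fixed $\lambda$ the capacity is $\tilde\Omega(n/d^{1/4})$.

**Comparison to previous results.**

*Comparison of assumptions.* The example in [15] deletes a designed outlier. Theorem 2 uses Gaussian data and requests that do not depend on the data.

*Comparison of noise.* At fixed $\lambda$, a mechanism that ignores the request altogether needs only $\sigma=\tilde O(\sqrt{dm}/n)$, the distance between the two sample means. For $d=n$, $m=1$ and $\delta=1/n$, this is $n^{-1/2}$ up to logarithms. After cross-validation, even exact refitting needs $n^{-1/3}$.

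*Comparison of risk.* The tuned model has excess risk $O(d/n)$ w.o.p. For $\delta\le n^{-1/12}$, the first term in Theorem 2 is never smaller than the second. The noise then adds excess risk $\tilde\Theta(\min\{d^{1/3},\sqrt n\})\cdot d/n$, whether one point or $n/4$ points are deleted.

## 4 Smooth and non-smooth regularizers after tuning

In high dimension, the effect of a deletion is no longer a rare event, and we can identify its limiting law.

**Theorem 4 (Decorrelation).** Under Assumption 1, let $m$ be fixed and let $d\ge n^{3/2+\gamma}$ for a fixed $\gamma>0$. There is a constant $t_*$ such that
$$w^{-1}\big(\hat t(S)-t_*,\ \hat t(R)-t_*\big)$$
converges in distribution to a centered Gaussian pair with equal positive variances and correlation $\sqrt{2/(m+2)}$.

For example, six deletions bring the limiting correlation down to $1/2$. The proof is in Appendix F. The ridge penalty is much more forgiving.

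**Proposition 1 (Ridge).** Let the points be i.i.d. $\mathcal N(\theta^*,I_d)$, with $d$ and $\theta^*$ arbitrary and the deleted indices fixed. Take the squared loss, $\pi=\frac12\|\theta\|^2$, $\Lambda=[0,\infty]$ and $a=(n-1)/(n-m-1)$. Then $\mathrm{gap}=\tilde O(\sqrt m/n)$ w.o.p.

So $\sigma=\tilde O(\sqrt m/n)$ suffices for every $\delta\ge n^{-\kappa}$. The added risk is only $\tilde O(m/n)\cdot d/n$.

*Proof of Proposition 1.* Let
$$v_S=\frac1{n-1}\sum_i\|z_i-\bar z_S\|^2,\qquad Q_S=\frac1{n(n-1)}\sum_{i\ne j}\langle z_i,z_j\rangle=\|\bar z_S\|^2-\frac{v_S}n.$$
The CV error is quadratic in $1/(1+\lambda)$, and minimizing it gives $\hat\lambda(S)=v_S/((n-1)Q_S^+)$. For $T\in\{S,R\}$ put $e_T=v_T/(n-m-1)$. The two models in the gap are $\bar z_RQ_T^+/(Q_T^++e_T)$. With $D=Q_R^++e_R\ge\|\bar z_R\|^2$, subtraction gives
$$\mathrm{gap}\le\big(|Q_S-Q_R|+|e_S-e_R|\big)/\sqrt D.$$

Both $Q$ and $v$ are U-statistics. Hence $\mathbb E(Q_S-Q_R)^2=\operatorname{Var}Q_R-\operatorname{Var}Q_S$, and likewise for $v$. We have
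$$\operatorname{Var}Q_S=\frac{4\|\theta^*\|^2}n+\frac{2d}{n(n-1)},\qquad\operatorname{Var}v_S=\frac{2d}{n-1}.$$
By hypercontractivity, a quadratic polynomial in Gaussians is w.o.p. at most $\tilde O(1)$ times its $L^2$ norm. The numerator is therefore $\tilde O\big(\frac{\sqrt m}n(\|\theta^*\|^2+d/n)^{1/2}\big)$.

Finally, w.o.p. $e_R\ge d/(2n)$ and $\|\theta^*\|\le\|\bar z_R\|+\tilde O(n^{-1/2})$, the latter by projecting onto $\theta^*$. Thus $\|\theta^*\|^2+d/n=\tilde O(D)$. ∎

## 5 Discussion

The failure found in [15] needs no outliers, and a more accurate update at the old parameter cannot repair it. Theorem 1(b) is a statement about the selected parameter itself. Theorems 2 and 3 concern frozen mechanisms, and do not rule out other designs.

Theorem 1(a) suggests one such design. Add Gaussian noise of scale $\tilde O(w/\sqrt n)$ to the rescaled parameter, truncate at zero, and refit exactly on $R$. Under Assumption 1 this is $(\epsilon,\delta)$-close on average to the same procedure started from $\hat\lambda(R)$. It moves the model by only $\tilde O(w\sqrt{d/n})$, which is below the statistical error. Its calibration does depend on the data distribution.

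We have not determined the logarithmic factors or the Gaussian rate for $d<n$. Regression with a general design, and noise levels that depend on the retained data as in [8], also remain open.

## Appendix A: The cross-validation curve

We use the following standard facts.

- **Bernstein and Berry–Esseen.** Consider a centered sum of independent terms bounded by $M$, with total variance $v$. It is $\tilde O(\sqrt v+M)$ w.o.p., and its Kolmogorov distance from $\mathcal N(0,v)$ is at most $CM/\sqrt v$. For functions of $t$ with polynomial Lipschitz constants, a fine grid makes the first bound uniform in $t$.
- **Rosenthal.** For $N$ i.i.d. centered terms and $p\ge2$, $\|\sum_je_j\|_p\le Cp(\sqrt N\|e_1\|_2+N^{1/p}\|e_1\|_p)$.
- **Gebelein.** For a Gaussian pair $(\xi,\xi')$, the correlation of $f(\xi)$ and $f(\xi')$ is at most $|\operatorname{corr}(\xi,\xi')|$ in absolute value.
- **KMT [10].** Take $N$ i.i.d. variables with continuous distribution function $F$. They can be coupled with a Brownian motion $B$ so that w.o.p. their centered counting function is uniformly within $\tilde O(1)$ of $\sqrt N\,[B(F(t))-F(t)B(1)]$.

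Let $g$ be standard normal with density $\phi$, and put $b=n^{-1/2}$. Note that $Nw^2=\min\{1/w,1/b\}$, and that $w=N^{-1/3}$ when $w\ge b$.

For the $N$ coordinates with mean zero, let $X_j=\sqrt{n-1}\,\bar z_j$. Define
$$k_s(t,x)=P(|x+sg|\le t),\qquad G_s(t)=\sum_{j=1}^N\big[k_s(t,X_j)-\mathbb Ek_s(t,X_j)\big],$$
$$r(t)=t^2+\mathbb E\min(g^2,t^2)-2P(|g|\le t).$$
Then $r'(t)=2t+2tP(|g|>t)-4\phi(t)$ and $r''(t)=2+2P(|g|>t)\in[2,4]$. So $r$ has a unique minimizer $t_*\in(0.4,0.5)$.

Let $I=[0.3,0.6]$. For $t\in I$ we have $k_s(t,x)=P(|x|\le t+sg)+O(e^{-c/s^2})$. For polynomially small $s$ it follows that
$$G_s(t)=\mathbb E_g\,G_0(t+sg)+o(1)\quad\text{on }I.\tag{2}$$

The selected value $\hat t(S)$ minimizes
$$H(t)=2(n-1)\big[\mathrm{CV}_S(t/\sqrt{n-1})-\mathrm{CV}_S(0)\big].$$

**Lemma 1.** W.o.p., for $t,t'\in[0,3]$,
$$H(t)=Nr(t)-2G_b(t)+A(t),\qquad|A(t)-A(t')|=\tilde O\big(\sqrt N(|t-t'|+1/N)\big).$$
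Moreover, w.o.p. $\hat t(S)\in J=[t_*-w\mathcal L^{C_0},\,t_*+w\mathcal L^{C_0}]$ for a constant $C_0\ge2$.

*Proof.* **An exact formula.** Consider one coordinate. Put
$$\beta=(n-1)^{-1/2},\qquad \xi_i=z_i-\bar z,\qquad X=\bar z/\beta,\qquad Y_i=X-\beta\xi_i.$$
The $i$th leave-one-out mean is $\beta Y_i$. If $c_t$ denotes clipping to $[-t,t]$, the $i$th validation residual is $n\beta^2\xi_i+\beta c_t(Y_i)$. Expand its square and use $\sum_i\xi_i=0$. The coordinate contributes $q(t)-2\nu(t)$ to $H(t)$, where
$$q(t)=\frac1n\sum_i\min(Y_i^2,t^2),\qquad\nu(t)=\beta\sum_i\xi_i\big(c_t(X)-c_t(Y_i)\big)=\int_{-t}^tK(y-X)\,dy,$$
$$K(y)=\beta\sum_i|\xi_i|\,\mathbf 1\{y\text{ lies between }0\text{ and }-\beta\xi_i\}.$$

The kernel $K$ is nonnegative and independent of $X$. Its mass is $V=\beta^2\sum_i\xi_i^2\sim\chi^2_{n-1}/(n-1)$, and $K\le\sqrt{nV}$ by Cauchy–Schwarz. Since $\beta\xi_i\sim\mathcal N(0,b^2)$, integration gives $\mathbb EK(y)=\phi(y/b)/b$. Thus $\mathbb E[\nu(t)\mid X]=k_b(t,X)$. Distinct $\xi_i$ have correlation $-1/(n-1)$, so Gebelein's inequality gives
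$$\operatorname{Var}K(y)\le2n\beta^2\,\mathbb E\xi_1^2=2.$$

**Coordinates with mean one.** W.o.p. $V\le2$ in every coordinate, and every $Y_i\ge3$ in the coordinates with mean one. Each of the latter then contributes exactly $t^2$ for $t\le3$. For $t\ge3$ we get $H(t)\ge9N-8N>H(0)$. Hence $\hat t\le3$.

**Coordinates with mean zero.** Here $Y_i$ and $X+bg$ are standard normal. The decomposition therefore holds with $A=\sum_je_j$, where
$$e(t)=q(t)-\mathbb Eq(t)-2\big(\nu(t)-k_b(t,X)\big).$$
The derivative $e'(t)$ is centered, and $|q'|\le6$. The bounds on $K$ give $\|e'(t)\|_2\le C$ and $\|e'(t)\|_p\le C\sqrt n$ for $p=\mathcal L^2$.

Since $n\le2N\le n^\kappa$, Rosenthal's inequality gives $\|A'(t)\|_p=\tilde O(\sqrt N)$. By Fubini and Markov, $(\int_0^3|A'|^p)^{1/p}=\tilde O(\sqrt N)$ except with probability $e^{-p}$. The bound on $A$ follows from Hölder's inequality and $y^{1-1/p}\le N^{1/p}(y+1/N)$.

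**Localization.** Let $y=|t-t_*|\ge w$. The quantity $|k_b(t,X)-k_b(t_*,X)|$ has mean at most $y$ and is bounded by $\min(1,y/b)\le Nw^2y$. Bernstein's inequality gives $|G_b(t)-G_b(t_*)|=\tilde O(Nwy)$ uniformly. Also $\sqrt N\le Nw$. Hence
$$H(t)-H(t_*)\ge Ny^2-\tilde O(Nwy),$$
which is positive outside $J$. ∎

The lemma applies to $R$ as well, with the same $r$ and, after enlarging $C_0$, the same $J$.

The summands of $G_b''$ are $O(b^{-2})$ and have second moment $O(b^{-3})$. So w.o.p.
$$\sup_I|G_b''|=\tilde O\big(\sqrt{N/b^3}\big).\tag{3}$$

## Appendix B: Near-minimizers of the Brownian curve

In this appendix $b\le\rho\le w$, so $Nw^3=1$. Put $\eta=\sqrt{N\rho}$. Let $F$ be the distribution function of $|\mathcal N(0,v)|$ for some $v\in[1/2,1]$, and define
$$Z(t)=Nr(t)-2\sqrt N\,B(F(t)).$$
This process has independent increments, with variance rate of order $N$ on $I$.

Since $N\ge n/2$, the ratio $\sqrt Nw/\eta$ is polynomially small. So the term $A$ of Lemma 1, and the term $\sqrt NF(t)B(1)$ in KMT, vary by $o(\eta)$ over distances $\tilde O(w)$. Applying KMT to the $|X_j|$ gives, w.o.p.,
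$$Nr(t)-2G_0(t)=Z(t)+\text{const}+o(\eta)\qquad\text{for }|t-t_*|=\tilde O(w).\tag{4}$$
Here and below, "const" may be random but does not depend on $t$. In the same range, w.o.p. $Z$ oscillates by $\tilde O(\eta)$ on every interval of length $\tilde O(\rho)$.

Let $J^+$ be $J$ dilated by a factor of two about $t_*$, and let $z_0=\min_{J^+}Z$. Call a grid point $t\in J\cap\rho\mathbb Z$ *$h$-low* if $Z(t)\le z_0+h$.

**Lemma 2.** Let $h=\tilde O(\eta)$.

(a) For $u\ge\rho$, the probability of two $h$-low points at distance at least $u$ is $\tilde O(\sqrt{\rho/u})$.

(b) W.o.p. there are $\tilde O(1)$ points that are $h$-low.

(c) Let $\rho\mathcal L^2\le u\le w/2$ and $s\in[\rho,2\rho]$, and put $\bar Z(t)=\mathbb E_g[Z(t+sg)\mid|g|\le\mathcal L]$. With probability at least $\mathcal L^{-C}\sqrt{\rho/u}$, there are $t_1,t_2\in J$ at distance at least $u$ such that
$$\bar Z(t_i)\le z_0+C\eta\sqrt{\log\mathcal L},\qquad i=1,2.$$

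*Proof.* **Parts (a) and (b).** By the reflection principle and the Cameron–Martin formula [11], standard Brownian motion with drift $\alpha\ge0$ stays above $-h$ for time $T$ with probability
$$\Phi\Big(\frac{\alpha T+h}{\sqrt T}\Big)-e^{-2\alpha h}\,\Phi\Big(\frac{\alpha T-h}{\sqrt T}\Big)\le\frac h{\sqrt T}+2\alpha h,$$
where $\Phi$ is the normal distribution function. On $J^+$ the drift of $Z$ is $\tilde O(Nw)$, and $w=(Nw)^{-1/2}$. Consider an interval of length $T$ in $J^+$, traversed in either direction. It follows that $Z$ stays above its starting value minus $h$ with probability $\tilde O(\sqrt{\rho/T})$. Call this event *survival*.

If $t_1<\dots<t_k$ are $h$-low, then three conditions hold:

- $Z$ survives for length $w$ to the left of $t_1$ and to the right of $t_k$.
- In each gap, $Z$ survives on the first and last thirds, each traversed from its adjacent endpoint.
- The total increment over each gap lies in $[-h,h]$.

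Given the outer thirds of a gap of length $T$, the last condition has probability $O(h/\sqrt{NT})$. By independence of increments, the three conditions together have probability at most
$$Q^k\,\frac\rho w\prod_{i<k}\Big(\frac\rho{t_{i+1}-t_i}\Big)^{3/2},\qquad Q=\tilde O(1).\tag{5}$$

There are $\tilde O(w/\rho)$ choices of $t_1$. Taking $k=2$ and summing $j^{-3/2}$ over $j\ge u/\rho$ proves (a).

Let $M$ be the number of $h$-low points. Summing (5) over all tuples gives $\mathbb E\binom Mk\le Q_1^k$ with $Q_1=\tilde O(1)$. Hence $P(M\ge ekQ_1)\le e^{-k}$. Taking $k=\lceil\mathcal L^2\rceil$ proves (b).

**Part (c): a prescribed pair.** Take grid points $t_1<t_2$ in $[t_*-w,t_*+w]$ with $t_2-t_1\in[u,2u]$. There are at least $cwu/\rho^2$ such pairs. Let $\mathcal E$ be the event that, within $J^+$,

- $Z\ge Z(t_1)-\eta$ to the left of $t_2$;
- $Z(t_2)-Z(t_1)\in[0,\eta]$;
- $Z\ge Z(t_2)-\eta$ to the right of $t_2$.

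On $\mathcal E$ both points are $2\eta$-low. We claim that
$$P(\mathcal E)\ge c\,\frac\rho w\Big(\frac\rho u\Big)^{3/2}.\tag{6}$$

Use $F(t)/w$ as time and $\sqrt{Nw}$ as the unit of height, so that $\eta$ becomes $\eta_0=\sqrt{\rho/w}$. Consider three path segments, each measured from its starting value: from $t_1$ left to $t_*-2w$, from $t_1$ to $t_2$, and from $t_2$ to $t_*+2w$. Require all three to stay in $(-\eta_0,3)$. Require the outer two to end above $1$, and the middle one to end in $[0,\eta_0]$.

First ignore the drift. Each outer segment has duration of order one and meets its requirement with probability at least $c\eta_0$, by gambler's ruin. The middle segment has duration $T\asymp u/w$. By reflection, it stays above $-\eta_0$ and ends in $[0,\eta_0]$ with probability of order $\eta_0^3/T^{3/2}\asymp(\rho/u)^{3/2}$. Given this and its endpoint, it is a shifted three-dimensional Bessel bridge of bounded duration. It therefore stays below $3$ with probability at least $c$.

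On these segments the rescaled drift is bounded and has bounded variation. Integration by parts shows that the Cameron–Martin density is at least $c$ on the bounded paths just described. Beyond $t_*\pm2w$, the rescaled drift in the outward direction is at least $c$. There the path never falls by $1$ from its starting value, with probability at least $c$. This proves (6).

**Part (c): smoothing.** The variable $\bar Z(t_i)-Z(t_i)$ is Gaussian, with mean $O(N\rho^2)=O(\eta)$ and variance $O(\eta^2)$. It depends only on increments within $2\rho\mathcal L$ of $t_i$.

On $\mathcal E$, apart from an event of probability $n^{-\omega(1)}$, the values of $Z$ at the four endpoints of these two windows are within $\tilde O(\eta)$ of $z_0$. This forces the conditions behind (5), with $k=2$, on the three intervals outside the windows. Those conditions are independent of the increments inside the windows. Therefore, for $x\ge C$,
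$$P\big(\mathcal E,\ \max_i[\bar Z(t_i)-Z(t_i)]>x\eta\big)\le e^{-cx^2}\,\tilde O\Big(\frac\rho w\Big(\frac\rho u\Big)^{3/2}\Big)+n^{-\omega(1)}.$$
For $x=C\sqrt{\log\mathcal L}$ with $C$ large, this is at most half the bound in (6).

So the expected number of pairs for which $\mathcal E$ holds and both differences are at most $x\eta$ is at least $c\sqrt{\rho/u}$. This number is always polynomially bounded, and by (b) it is $\tilde O(1)$ w.o.p. Part (c) follows. ∎

## Appendix C: Proof of Theorem 1

### C.1 Upper bound

Lemma 1 gives the first claim. It also gives the tail bound when $\rho>w$. The tail bound is trivial when $u<4\rho$. So assume $\rho\le w$ and $u\ge4\rho$.

By Lemma 1, (2) and (4), the curve for $S$ equals $Z+\text{const}+\tilde O(\eta)$ on $J^+$, w.o.p.

Let $X_j^R$ and $b_R$ be the analogues of $X_j$ and $b$ for $R$. W.o.p. $|X_j-X_j^R|=\tilde O(\rho)$. So the bounded variable $k_b(t,X_j)-k_{b_R}(t,X_j^R)$ is negligible unless $|X_j|$ is within $\tilde O(\rho)$ of $t$. Its second moment is therefore $\tilde O(\rho)$. By Bernstein's inequality and Lemma 1, the curve for $R$ also equals $Z+\text{const}+\tilde O(\eta)$ on $J^+$.

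The grid points nearest to $\hat t(S)$ and $\hat t(R)$ are thus both $\tilde O(\eta)$-low. If the minimizers are $u$ apart, these grid points are at least $u/2$ apart. Lemma 2(a) completes the proof. ∎

### C.2 Lower bound

Write $X_j=W_j+\varsigma\zeta_j$, where $W_j=\mathbb E[X_j\mid R]$ and $\varsigma^2=m(n-1)/n^2$. The $\zeta_j$ are i.i.d. standard normals independent of $R$. Then
$$\mathbb E[k_b(t,X_j)\mid R]=k_s(t,W_j),\qquad s^2=\varsigma^2+b^2\in[\rho^2,2\rho^2].$$

Call $R$ *regular* if every interval of length $\rho$ contains at most $CN\rho$ of the $|W_j|$, and every such interval meeting $I$ contains at least $cN\rho$ of them. By Chernoff bounds, $R$ is regular w.o.p.

**Step 1: short distances.** Take $m=1$ and $u=\min(w,b)\mathcal L^{-C}$ with $C$ large. We show that
$$P(|\hat t(S)-\tau|\le u)=o(1).\tag{7}$$

By localization we may assume $\tau\in I$. Put $\Psi=Nr-2G_b$. Since $H(\hat t\pm u)\ge H(\hat t)$, Lemma 1 gives $|\Psi'(\hat t)|\le u\sup_I|\Psi''|+\tilde O(\sqrt N)$. If $|\hat t-\tau|\le u$, then (3) and $Nw\le\sqrt{N/b}$ give
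$$|\Psi'(\tau)|\le2u\sup_I|\Psi''|+\tilde O(\sqrt N)=o\big(\sqrt{N/b}\big).$$

Given a regular $R$, the variable $\Psi'(\tau)$ is a constant plus independent terms of size $O(1/b)$. At least $cNb$ indices have $\big||W_j|-\tau\big|\le b$, and each contributes variance at least $c/b^2$. The total variance is therefore at least $cN/b$. Since $Nb\to\infty$, Berry–Esseen proves (7).

**Step 2: long distances.** Suppose $\rho\mathcal L^2\le u\le w/2$. We show that
$$P(|\hat t(S)-\tau|>u/4)\ge\mathcal L^{-C}\sqrt{\rho/u}.\tag{8}$$

Construct $Z$ by applying KMT to the $|W_j|$. Take the auxiliary randomness independent of the $\zeta_j$, and include it whenever we condition on $R$. Let
$$D(t)=G_b(t)-\mathbb E[G_b(t)\mid R].$$
Use Lemma 1, together with (2) and (4) for the $W_j$. Smoothing $Nr$ changes it by $O(N\rho^2)=O(\eta)$. So w.o.p.
$$H(t)=\bar Z(t)-2D(t)+\text{const}+O(\eta)\quad\text{on }J^+.\tag{9}$$

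For regular $R$ and $t\in J^+$, we have $\operatorname{Var}(D(t)\mid R)\asymp\eta^2$. Indeed, each index with $|W_j|$ within $\rho$ of $t$ contributes at least a constant, and each index at distance $i\rho$ contributes $O(e^{-ci^2})$.

In particular, $|D|=\tilde O(\eta)$ w.o.p. Hence $\hat t(S)$ lies w.o.p. in the set $\mathcal T\subseteq J$ of points within $\rho$ of an $h$-low point, for a suitable $h=\tilde O(\eta)$. This set is determined by $R$. By Lemma 2(b), it is w.o.p. covered by $\tilde O(1)$ intervals of length $2\rho$.

*The perturbation is small on $\mathcal T$.* Condition on a regular $R$. Let $D_0=G_0-\mathbb E[G_0\mid R]$, fix any interval $[t_0,t_0+2\rho]$, and let $0<\alpha\le1$. The conditional variance of $D_0(t_0)$ is $O(\eta^2)$, so $\mathbb Ee^{\alpha D_0(t_0)}\le e^{C\alpha^2\eta^2}$.

Let $M$ count the $|X_j|$ in the interval. It is a sum of independent indicators with mean $O(\eta^2)$. After symmetrization, $D_0(t)-D_0(t_0)$ becomes a simple random walk with $M$ steps. Reflection then gives
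$$\mathbb E\exp\Big(\alpha\sup_t[D_0(t)-D_0(t_0)]\Big)\le C\,\mathbb Ee^{2\alpha^2M}\le Ce^{C\alpha^2\eta^2}.$$
Combine the two bounds by Cauchy–Schwarz, and pass from $D_0$ to $D$ by (2) and Jensen's inequality. On each interval of length $2\rho$ in $J^+$ we obtain
$$P(\sup D>y\eta\mid R)\le Ce^{-cy^2},\qquad1\le y\le\mathcal L.$$
Put $x=\sqrt{\log\mathcal L}$. A union bound gives
$$P\Big(\sup_{\mathcal T}D\le Cx\eta\ \Big|\ R\Big)\ge3/4.\tag{10}$$

*The deleted users can make a distant point win.* Suppose the event of Lemma 2(c) holds. One of its two points, which we call $t_1$, is at least $u/2$ from $\tau$. Split $D=D_{\rm near}+D_{\rm far}$, according to whether $\big||W_j|-t_1\big|\le u/8$. The two parts are independent given $R$.

Since $u\ge\rho\mathcal L^2$, w.o.p. $D_{\rm far}(t_1)=o(1)$ and $D_{\rm near}=o(1)$ on $[\tau-u/4,\tau+u/4]$. By Markov's inequality these statements also hold w.o.p. conditionally, for all $R$ outside a set of probability $n^{-\omega(1)}$.

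Let $\mathcal T'=\mathcal T\cap[\tau-u/4,\tau+u/4]$. By (10), $\sup_{\mathcal T'}D_{\rm far}\le Cx\eta$ with conditional probability at least $1/2$. The variable $D_{\rm near}(t_1)$ is conditionally centered, with variance at least $c\eta^2$. For any constant $C_1$, Berry–Esseen gives
$$P\big(D_{\rm near}(t_1)\ge C_1x\eta\mid R\big)\ge\Phi(-CC_1x)-C/\eta\ge\mathcal L^{-C_2}$$
for some $C_2$, because $\eta$ grows polynomially in $n$.

By independence, both events occur with conditional probability at least $\mathcal L^{-C_2}/2$. Now $\bar Z\ge z_0$ on $J$, because $\bar Z$ averages values of $Z$ in $J^+$. So on both events, (9) gives
$$H(t_1)-\text{const}\le z_0+(C-2C_1)x\eta,\qquad\inf_{\mathcal T'}H-\text{const}\ge z_0-Cx\eta.$$
For $C_1>C$, the minimizer is not in $\mathcal T'$. Since it is in $\mathcal T$, it is more than $u/4$ from $\tau$. Multiplying by the probability in Lemma 2(c) proves (8).

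**Step 3: the full range.** A function of $R$ is also a function of any larger retained set. We may therefore decrease $m$.

If $w<2b\mathcal L^2$, then (7) already proves the theorem.

Otherwise put $u'=\max(4u,b\mathcal L^2)\le w/2$. Let $m'\le m$ be the largest integer with $\rho'=\sqrt{m'/n}\le u'/\mathcal L^2$. Then $m'\ge1$, and either $m'=m$ or $\rho'\ge u'/(2\mathcal L^2)$. In both cases
$$\rho'/u'\ge\frac{\min(1,\rho/u)}{4\mathcal L^2}.$$
Apply (8) with $m'$ and $u'$. ∎

## Appendix D: Proof of Theorem 2

Put $u_\delta=\min(w,\rho/\delta^2)$. The claim is that $\sigma^*=\tilde\Theta(u_\delta\sqrt{d/n})$.

**Upper bound.** Refit exactly, with $a=\sqrt{(n-1)/(n-m-1)}$. Soft-thresholding is 1-Lipschitz in the threshold in each coordinate, so
$$\mathrm{gap}\le\sqrt{\frac d{n-m-1}}\;|\hat t(S)-\hat t(R)|.$$
By Theorem 1(a), this is at most some $\Delta=\tilde O(u_\delta\sqrt{d/n})$, except with probability $\delta/2$. Two Gaussians with covariance $\sigma^2I$ and means within $\Delta$ are $(\epsilon,\delta/2)$-indistinguishable when $\sigma>\Delta\sqrt{2\log(2.5/\delta)}/\epsilon$ [4, Theorem A.1]. Integrating over $S$ gives the guarantee.

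**Lower bound.** If $\mathrm{gap}\ge5\sigma$ and (1) holds, the means of $\tilde\theta$ and $\theta^{\rm ref}$ are at least $4\sigma$ apart. Let $E$ be the half-space of points nearer to $\bar\theta$ than to the reference mean. Then
$$P(\tilde\theta\in E\mid S)-e^\epsilon P(\theta^{\rm ref}\in E\mid S)\ge\Phi(2)-e\,\Phi(-2)>0.9.\tag{11}$$
Use this test on such datasets, and the empty event on all others. Unlearning on average then forces
$$P(\mathrm{gap}\ge5\sigma)\le\delta+\delta/0.9\le3\delta.$$

W.o.p. the $N$ coordinates with mean one exceed both thresholds. With $\tau=\sqrt{n-1}\,\hat\lambda(R)/a$, it follows that
$$\mathrm{gap}\ge a\sqrt{N/(n-1)}\;|\hat t(S)-\tau|.$$
Apply Theorem 1(b) with $u=u_\delta\mathcal L^{-C'}$. If $C'$ and the constant in Theorem 2 are large enough, the resulting probability exceeds $4\delta$. Hence $5\sigma\ge a\,u\sqrt{N/(n-1)}$. ∎

## Appendix E: Proof of Theorem 3

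**Upper bound.** The objectives for $S$ and $R$ differ by a $2Lm/n$-Lipschitz function. By strong convexity, for every $\lambda$,
$$\|\hat\theta_S(\lambda)-\hat\theta_R(\lambda)\|\le\frac{2Lm}{\mu n}.$$
The case $m=1$ shows that $\mathrm{CV}_S(\lambda)$ is within $2L^2/(\mu n)$ of the training loss of $\hat\theta_S(\lambda)$. Since $\mathrm{CV}_S(\hat\lambda(S))\le\mathrm{CV}_S(0)$, the selected model has training loss within $4L^2/(\mu n)$ of the minimum. Hence
$$\|\hat\theta_S(\hat\lambda(S))-\hat\theta_S(0)\|\le\frac{\sqrt8\,L}{\mu\sqrt n}.$$
The same bound holds for $R$, with $n-m$ in place of $n$. Now apply the triangle inequality along
$$\hat\theta_R(\hat\lambda(S)),\quad\hat\theta_S(\hat\lambda(S)),\quad\hat\theta_S(0),\quad\hat\theta_R(0),\quad\hat\theta_R(\hat\lambda(R)).$$

**Lower bound.** If the points $\pm e_1$ sum to $se_1$, then
$$\mathrm{CV}(\infty)=\frac12,\qquad\mathrm{CV}(0)=\frac{n^2-s^2}{2(n-1)^2}.$$
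So $\infty$ is selected exactly when $s^2<2n-1$. Take the largest such $s$ with the parity of $n$. For $n\ge30$ we have $\sqrt n\le s\le n/2$.

Let $S$ have this sum, and let $U$ consist of $m$ of its copies of $-e_1$. Form $S'$ by flipping one point of $U$. Then $S$ selects $\infty$ and $S'$ selects $0$, while the two have the same retained set $R$. One of them therefore disagrees with $\hat\lambda(R)$. For that dataset,
$$\mathrm{gap}=\|\bar z_R\|=\frac{s+m}{n-m}\ge\frac1{\sqrt n}+\frac mn.$$
The bound on $\sigma$ follows from (11). ∎

## Appendix F: Proof of Theorem 4

Here $w=n^{1/4}/\sqrt N$. By (3) and $d\ge n^{3/2+\gamma}$, the function $\Psi=Nr-2G_b$ satisfies $\Psi''=Nr''(t_*)(1+o(1))$ on $J$, w.o.p. The remainder $A$ varies on $J$ by $\tilde O(\sqrt Nw)=o(Nw^2)$. Strong convexity of $\Psi$ on $J$ gives
$$\frac{\hat t(S)-t_*}w=\frac2{r''(t_*)}\cdot\frac{G_b'(t_*)}{n^{1/4}\sqrt N}+o_P(1).$$
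The same expansion holds for $R$.

The two derivatives are centered sums of $N$ i.i.d. copies of the pair
$$\chi=\partial_tk_b(t_*,X),\qquad\chi_R=\partial_tk_{b_R}(t_*,X^R).$$
These variables have bounded means and are $O(\sqrt n)=o(n^{1/4}\sqrt N)$. So the Lindeberg condition holds, and it remains to compute second moments.

Let $g,g'$ be independent standard normals. The expectation $\mathbb E\chi\chi_R$ is the sum of the joint density of $(X+bg,\ X^R+b_Rg')$ over the four points $(\pm t_*,\pm t_*)$. This is a Gaussian pair with standard marginals and correlation
$$\frac{\sqrt{(n-1)(n-m-1)}}n=1-\frac{m+2}{2n}+O(n^{-2}).$$
The two points with opposite signs contribute exponentially little. The other two give
$$\mathbb E\chi\chi_R\sim2\phi(t_*)\sqrt{\frac n{2\pi(m+2)}}.$$
The same calculation with $m=0$ gives the asymptotic value of both $\mathbb E\chi^2$ and $\mathbb E\chi_R^2$. The limiting variances therefore equal $4\phi(t_*)/(\sqrt\pi\,r''(t_*)^2)$, and the limiting correlation is $\sqrt{2/(m+2)}$. ∎
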